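# Inference with Many Weak Instruments and Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests in linear IV models in which the concentration parameter is proportional to the square root of the number of instruments. Mikusheva and Sun (2022) showed that with Gaussian errors the maximin power stays below one. We extend their theorem, for all designs and with an explicit bound, to every error density whose square root has two square-integrable derivatives. When leverages vanish, we find the exact local maximin power at every i.i.d. error distribution with finite variance. It is a function of the Fisher information, and it equals one if and only if the information about the first stage is infinite. A jackknife test based on estimated scores attains it without knowledge of the distribution. The result extends to balanced designs with proportionally many instruments if the first stage is diffuse.

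**Key words:** instrumental variables, weak identification, power envelope, adaptive testing.

**JEL classification codes:** C12, C14, C36.

## 1 Introduction

Studies that interact an instrument with covariates, as in Angrist and Krueger (1991), or that use the assignment of cases to judges, often have hundreds of instruments that each carry little information. Their outcomes, such as earnings or expenditures, are often far from Gaussian. Yet the benchmark for what can be learned from such data is a Gaussian one.

That benchmark is Theorem 1 of Mikusheva and Sun (2022), hereafter MS. Suppose the reduced-form errors are i.i.d. Gaussian with known covariance and the concentration parameter is of order $\sqrt K$, where $K$ is the number of instruments. Then no test is consistent uniformly over the direction of the first stage. MS define weak identification accordingly. We ask three questions about this theorem: which error distributions it holds for, how much power can be guaranteed, and whether that power is attainable when the distribution is unknown.

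First, we show that the conclusion of MS holds for every design whenever the square root of the error density has two square-integrable derivatives. No moments are needed, and the order of smoothness cannot be lowered.

Second, for designs with vanishing leverages, we obtain the exact limit of the maximin power at every error distribution with finite variance. Size and power are required to hold locally uniformly in that distribution, which need not have a density. For a given covariance matrix the Gaussian distribution is least favorable. The impossibility result of MS survives exactly when a certain Fisher information is finite. When it is infinite, a consistent test exists although identification is weak in their sense.

Third, we construct a test that attains this limit at all such distributions simultaneously. It applies the jackknife to estimated scores. Scores respond linearly only to small shifts, while a weak first stage may be large for a few observations. The test therefore finds those observations with a pilot sample and treats them linearly. This lets it cover every direction of the first stage, however slowly the leverages vanish.

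**Relation to the Literature.** The Gaussian limit experiment appears in Andrews and Stock (2007) and in MS, and the Gaussian case of our formula follows readily from it. Later work on many weak instruments mostly uses jackknife quadratic forms in the data, whose limits depend on the errors only through second moments. Lim et al. (2024) prove optimality within a class of tests built from such forms, and Crudu et al. (2026) develop Wald, score and distance tests from them. Moreira et al. (2026) bound power under heteroscedastic or autocorrelated errors.

The closest non-Gaussian results are due to Cattaneo et al. (2012), who obtain adaptive optimal tests with a fixed number of weak instruments, and Sølvsten (2020), who studies robust estimators with many instruments when consistent estimation is possible. With fixed $K$ the usual quadratic expansion of the likelihood suffices. Here the squared length of the local parameter diverges, and that expansion no longer controls the likelihood.

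We borrow several ideas. Second-moment bounds for mixtures are standard in minimax testing (Ingster and Suslina, 2003), and we identify a likelihood ratio by matching its second moment as in Janson (1995). Perry et al. (2018) show that Fisher information and entrywise score transformations govern detection in spiked random matrices. Our score estimator combines the sample splitting of Bickel (1982) with the series approach of Newey (1988).

Section 2 illustrates the results. Section 3 states the power bounds, and Section 4 constructs the tests. Section 5 shows that two of our conditions cannot be dropped, and Section 6 concludes. All proofs are in the Appendix.

## 2 Non-Gaussian Errors: Empirical Practice

MS recommend judging identification by the concentration parameter divided by $\sqrt K$. If the errors are i.i.d. and independent of the instruments, this ratio can understate what the data reveal. The relevant measure of noise is then the inverse Fisher information, which can be much smaller than the covariance matrix $\Omega$.

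For example, the information matrix of a bivariate Student distribution with $\nu>2$ degrees of freedom is $\frac{\nu(\nu+2)}{(\nu-2)(\nu+4)}\Omega^{-1}$. Using it is equivalent to multiplying the concentration parameter by this factor. Table 1 evaluates the formula of Theorem 2 for several distributions.

| Errors | Gaussian | $t_5$ | $t_4$ | $t_3$ | Uniform on an ellipse |
|---|---|---|---|---|---|
| Factor | 1 | 1.30 | 1.50 | 2.14 | $\infty$ |
| Limiting maximin power | 0.26 | 0.36 | 0.44 | 0.69 | 1 |

*Table 1: Power of 5% tests. Notes: Leverages vanish. The covariance matrix and the concentration parameter are the same in all columns, and $\lambda d_F=1$ in the Gaussian column.*

These gains use the assumption of identically distributed errors, which Theorem 1 of MS also makes. Unlike the jackknife Anderson-Rubin (AR) test of MS, our tests are not designed to be robust to heteroscedasticity.

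## 3 Weak Identification with Non-Gaussian Errors

Let $Y_i$ be the outcome, $X_i$ the endogenous regressor, and $Z$ a fixed $N\times K$ matrix of instruments of rank $K$. We write the model in reduced form:
$$
W_i=\begin{pmatrix}Y_i\\X_i\end{pmatrix}=a_\beta\Pi_i+\varepsilon_i,\qquad a_\beta=\begin{pmatrix}\beta\\1\end{pmatrix},\qquad \Pi=Z\pi. \tag{1}
$$
The errors $\varepsilon_i=(u_i,v_i)'$ are i.i.d. with distribution $F$. Throughout, $K\to\infty$ as $N\to\infty$, and $P=Z(Z'Z)^{-1}Z'$.

We test $H_0:\beta=\beta_0$ against a fixed $\beta^*\neq\beta_0$ at level $\alpha\in(0,1)$. Write $a_0=a_{\beta_0}$ and $a_*=a_{\beta^*}$. Let $\Phi$ be the standard normal cdf and $z=\Phi^{-1}(1-\alpha)$.

For $\lambda>0$ define the sphere $\mathcal S_N=\{\Pi=Z\pi:\Pi'\Pi=\lambda\sqrt K\}$. Let $\Psi_N$ be the class of possibly randomized tests with $\mathbb E_{\beta_0,\Pi,F}\psi\le\alpha$ for all $\pi$. These tests may use knowledge of $F$. The maximin power is
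$$
\mathrm{MP}_N(F,\lambda)=\sup_{\psi\in\Psi_N}\ \inf_{\Pi\in\mathcal S_N}\mathbb E_{\beta^*,\Pi,F}\psi. \tag{2}
$$
Theorem 1 of MS says that $\limsup_N\mathrm{MP}_N(F,\lambda)<1$ when $F$ is a nonsingular Gaussian distribution.

Following Huber (1981), define the Fisher information of an arbitrary $F$ in direction $a\in\mathbb R^2$ by
$$
\mathcal I_F(a)=\sup_{\varphi\in C_c^\infty(\mathbb R^2)}\left\{2\,\mathbb E[a'\nabla\varphi(\varepsilon)]-\mathrm{Var}\,\varphi(\varepsilon)\right\}\in[0,\infty]. \tag{3}
$$
Let $\mathcal I_*=\mathcal I_F(a_*)$. This is the information about a shift of the first-stage error when the structural error $u-\beta^*v$ is held fixed. Let $\mathcal I_\perp=\inf_t\mathcal I_F(a_*-ta_0)$, the part of it that no shift under the null can imitate. Define
$$
d_F=\sqrt{\mathcal I_\perp\left(\mathcal I_*-\tfrac12\mathcal I_\perp\right)}, \tag{4}
$$
with $d_F=\infty$ if $\mathcal I_*=\infty$. The right side is strictly increasing in each argument on $0<\mathcal I_\perp\le\mathcal I_*<\infty$.

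Call $F$ *smooth* if it has a density $f$ such that $\sqrt f$ has square-integrable weak derivatives of orders one and two. Gaussian, Student and Cauchy distributions are smooth. For smooth $F$ put
$$
s=-\nabla f/f,\qquad h=\nabla^2f/f,\qquad J=\mathbb E[ss'].
$$
Integration by parts gives $\mathcal I_F(a)=a'Ja$. With $B_t=a_*a_*'-ta_0a_0'$, minimizing a quadratic gives
$$
\min_{t\ge0}\tfrac12\mathrm{tr}(JB_tJB_t)=\tfrac12\left\{\mathcal I_*^2-(\mathcal I_*-\mathcal I_\perp)^2\right\}=d_F^2,\quad\text{attained at }t=\left(\frac{a_*'Ja_0}{a_0'Ja_0}\right)^2. \tag{5}
$$

**Theorem 1.** *Let $F$ be smooth and suppose $K^{-1}\sum_iP_{ii}^2\to\rho\in[0,1]$. Then*
$$
\limsup_{N\to\infty}\mathrm{MP}_N(F,\lambda)\le\Phi(\lambda\delta-z)<1,
$$
*where*
$$
\delta^2=\inf_{t\ge0}\left\{\frac{1-\rho}{2}\mathrm{tr}(JB_tJB_t)+\frac\rho4\,\mathbb E\left[\{\mathrm{tr}(B_th)\}^2\right]\right\}.
$$

The limit $\rho$ always exists along subsequences. Hence $\limsup\mathrm{MP}_N<1$ for every sequence of designs, including $K=N$, and Theorem 1 of MS is the Gaussian case. If $\rho=0$, or if $F$ is Gaussian, then $\delta=d_F$.

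For exact results we use the balance condition of Anatolyev and Gospodinov (2011).

**Assumption 1.** *There is $\rho\in[0,1)$ such that $\max_i|P_{ii}-\rho|\to0$.*

When $\rho=0$, this asks only that leverages vanish. In a judge design it means that the smallest caseload grows, at any rate. In this case we let $\mathcal D_N$ be the set of **all** first stages $\Pi=Z\pi$.

When $\rho>0$, we have $K/N\to\rho$, and we let $\mathcal D_N$ be the set of first stages with $\max_i|\Pi_i|\le K^{-1/8}$. This set contains all but a vanishing fraction of $\mathcal S_N$.

Let $\mathcal F$ be the set of all distributions on $\mathbb R^2$ with mean zero and finite variance. Write $F_N\to F$ if $F_N\in\mathcal F$ converges weakly to $F$ and has bounded second moments. A sequence of tests has *level $\alpha$ near $F$* if
$$
\limsup_{N\to\infty}\sup_{\Pi\in\mathcal D_N}\mathbb E_{\beta_0,\Pi,F_N}\psi_N\le\alpha\quad\text{for every }F_N\to F.
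$$
Our main result is the following.

**Theorem 2.** *Let Assumption 1 hold. For $F\in\mathcal F$ and $\lambda>0$ put*
$$
p(F,\lambda)=\Phi\left(\lambda\sqrt{1-\rho}\;d_F-z\right).
$$

*(a) There is a sequence $F_N\to F$ such that every sequence of tests with level $\alpha$ near $F$ satisfies*
$$
\limsup_{N\to\infty}\inf_{\Pi\in\mathcal S_N\cap\mathcal D_N}\mathbb E_{\beta^*,\Pi,F_N}\psi_N\le p(F,\lambda).
$$

*(b) There is a sequence of tests, depending on neither $F$ nor $\lambda$, that has level $\alpha$ near every $F\in\mathcal F$ and satisfies, for every $F_N\to F$ and every $\lambda$,*
$$
\liminf_{N\to\infty}\inf_{\Pi\in\mathcal S_N\cap\mathcal D_N}\mathbb E_{\beta^*,\Pi,F_N}\psi_N\ge p(F,\lambda).
$$

**Corollary 1.** *Let Assumption 1 hold, and let $F\in\mathcal F$ have covariance matrix $\Omega$.*

*(i) If $\rho=0$ and $F$ is smooth, then $\mathrm{MP}_N(F,\lambda)\to\Phi(\lambda d_F-z)$.*

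*(ii) $p(F,\lambda)=1$ if and only if $\mathcal I_F(a_*)=\infty$.*

*(iii) If $\Omega$ is nonsingular, then $d_F\ge d_{\mathcal N(0,\Omega)}$. The inequality is strict if $F$ is not Gaussian and $a_*'\Omega^{-1}a_0\ne0$.*

Part (i) evaluates the quantity that MS bound. It also shows that in this case knowing $F$ does not raise the limiting maximin power. Part (ii) determines when a bounded ratio $\Pi'\Pi/\sqrt K$ rules out consistency. For example, a consistent test exists if the density of the first-stage error has a jump.

To prove the upper bounds on power, we put Gaussian priors on the first stage. Under these priors $\sum_i\Pi_i^2$ diverges but $\sum_i\Pi_i^4$ stays bounded. A second-order expansion of $\sqrt f$ therefore replaces the model by one with bounded individual likelihood ratios. A second-moment calculation then shows that the integrated likelihood ratio is asymptotically log-normal. We reach arbitrary $F$ by adding a small Gaussian noise, which cannot increase the information.

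## 4 Adaptive Jackknife Tests

Let $K_0=\sum_i\sum_{j\ne i}P_{ij}^2$. For a nonzero symmetric $2\times2$ matrix $B$, our statistic is
$$
T(B)=\frac{\sum_i\sum_{j\ne i}P_{ij}\,\hat s_i'B\hat s_j}{\sqrt{2K_0\,\mathrm{tr}(B\hat JB\hat J)}}. \tag{6}
$$
The estimated scores $\hat s_i$ and information matrix $\hat J$ are defined next. We set $T(B)=0$ if $\hat J$ is singular.

### 4.1 Score estimation

Set $\kappa=\max\{\max_iP_{ii},1/K\}^{1/8}$ if $\rho=0$, and $\kappa=K^{-1/8}$ if $\rho>0$. Let $\ell=\lceil\log(1/\kappa)\rceil$.

Fix functions $g_1,g_2,\ldots\in C_c^\infty(\mathbb R^2)$ whose span is dense in $C_c^\infty$ for the norm $\sup|\varphi|+\sup|\nabla\varphi|$. Scale them so that their partial derivatives of orders zero to two are bounded by one. Let $g=(g_1,\ldots,g_\ell)'$, with $\ell\times2$ Jacobian $\nabla g$.

Assign each observation to a *pilot* sample independently with probability $\kappa$. Write $\hat{\mathbb E}$ for the sum over the pilot divided by $N\kappa$, and $\bar g=\hat{\mathbb E}g(W)$. Define
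$$
\hat D=\hat{\mathbb E}\nabla g(W),\qquad \hat\Sigma=\hat{\mathbb E}\left[(g(W)-\bar g)(g(W)-\bar g)'\right]+\ell^{-1}I,
$$
$$
\hat J=\hat D'\hat\Sigma^{-1}\hat D,\qquad \hat c=\bar g-\hat D\,\hat{\mathbb E}W.
$$

If $\rho=0$, call a non-pilot observation $i$ *flagged* when $|\hat\Pi_i|>\kappa$, where
$$
\hat\Pi_i=\kappa^{-1}\sum_{j\ne i,\ j\in\text{pilot}}P_{ij}X_j.
$$
If $\rho>0$, no observation is flagged. Observations that are neither in the pilot nor flagged are *regular*. Let $\zeta_i$ be independent vectors of $\ell$ independent random signs, and put
$$
\hat s_i=\begin{cases}\hat D'\hat\Sigma^{-1}\left\{g(W_i)-\hat c+\ell^{-1/2}\zeta_i\right\}&\text{if }i\text{ is regular},\\ \hat JW_i&\text{if }i\text{ is flagged},\\ 0&\text{if }i\text{ is in the pilot}.\end{cases} \tag{7}
$$
The random signs match the ridge term in $\hat\Sigma$. They keep (6) correctly standardized even when $\hat J$ diverges.

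As in MS, let $\mu^2=\sum_i\sum_{j\ne i}P_{ij}\Pi_i\Pi_j$.

**Theorem 3.** *Let Assumption 1 hold. Let the data follow (1) with fixed $\beta$, error distribution $F_N\to F$, and $\Pi\in\mathcal D_N$ satisfying $\Pi'\Pi\le\ell^2\sqrt K$. If $B$ depends only on the pilot sample, then*
$$
T(B)-\frac{\mu^2}{\sqrt{2K_0}}\cdot\frac{a_\beta'\hat JB\hat Ja_\beta}{\sqrt{\mathrm{tr}(B\hat JB\hat J)}}\ \Rightarrow\ \mathcal N(0,1).
$$

### 4.2 Power of the adaptive tests

Let $b_0=(1,-\beta_0)'$. The drift in Theorem 3 is zero under the null for both of the matrices
$$
B_{\rm opt}=a_*a_*'-\left(\frac{a_*'\hat Ja_0}{a_0'\hat Ja_0}\right)^2a_0a_0',\qquad B_{\rm AR}=\hat J^{-1}b_0b_0'\hat J^{-1}. \tag{8}
$$
To cover stronger first stages, we use the numerator of the pre-test of MS. The test $\psi(B)$ is defined as follows.

- If $\sum_i\sum_{j\ne i}P_{ij}X_iX_j\le\ell\sqrt K$, reject when $T(B)>z$.
- Otherwise, reject when $\sum_i\sum_{j\ne i}P_{ij}(b_0'W_i)(b_0'W_j)>\sqrt{\ell K}$.

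**Theorem 4.** *Under Assumption 1, $\psi(B_{\rm opt})$ and $\psi(B_{\rm AR})$ have level $\alpha$ near every $F\in\mathcal F$. Let $\beta=\beta^*$, $F_N\to F$, $\Pi\in\mathcal D_N$ and $\Pi'\Pi/\sqrt K\to\lambda\in(0,\infty]$. Then*
$$
\liminf\mathbb E\psi(B_{\rm opt})\ge\Phi\left(\lambda\sqrt{1-\rho}\,d_F-z\right),
$$
$$
\liminf\mathbb E\psi(B_{\rm AR})\ge\Phi\left(\lambda\sqrt{(1-\rho)/2}\;\mathcal I_\perp-z\right).
$$

The first test is tailored to $\beta^*$ and proves Theorem 2(b). The second does not use $\beta^*$.

For i.i.d. errors, Theorem 4 of MS gives the limiting power of their jackknife AR test. It is our second bound with $\mathcal I_\perp$ replaced by its Gaussian value $(\beta^*-\beta_0)^2/b_0'\Omega b_0$. By (9) below, $\mathcal I_\perp$ is never smaller than this value.

## 5 Sharpness of the Conditions

Theorem 1 assumes smoothness. Theorem 2 replaces it by local uniformity in $F$, and restricts the first stage when $\rho>0$. Two examples show that these conditions cannot simply be removed.

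**Theorem 5.** *(a) Let $1<\gamma<3$. Let $u-\beta_0v$ and $v$ be independent, each with density proportional to $(1-x^2)_+^\gamma$. Then $\mathcal I_F$ is finite in every direction. Nevertheless, $\mathrm{MP}_N(F,\lambda)\to1$ for all designs with $K/N^{2(\gamma-1)/(\gamma+1)}\to\infty$.*

*(b) Let the instruments be indicators of $K$ groups of fixed size $m\ge2$. Let $f(x)$ be proportional to $e^{-|x|^2/2}(1+\mathbf 1\{|x|>1\})$. Then $\mathcal I_F(a_*)=\infty$. Nevertheless, $\limsup\mathrm{MP}_N(F,\lambda)<1$ for all sufficiently small $\lambda$.*

In (a), $\sqrt f$ has square-integrable fractional derivatives of every order below $(\gamma+1)/2$, which approaches two as $\gamma\to3$. So the order of smoothness in Theorem 1 is sharp. In (b), $\rho=1/m$ can be arbitrarily small. So the formula of Theorem 2 does not extend to the whole sphere under any fixed bound on leverages.

## 6 Conclusion

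With i.i.d. errors and vanishing leverages, the power that can be guaranteed under many weak instruments is an explicit function of the Fisher information. It can be attained without knowing the error distribution. The Gaussian model of MS is the least favorable case, and in the locally uniform sense their impossibility result extends exactly to the distributions with finite information in the direction of the first stage. We have not found the maximin power over the whole sphere when $K$ is proportional to $N$ and the errors are not Gaussian. Our tuning constants were chosen for the proofs, and we make no claim about finite-sample performance.

## 7 Appendix with Proofs

The letter $C$ denotes constants that do not depend on $N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

If $F\in\mathcal F$, smooth truncation shows that the supremum in (3) is unchanged when linear functions are added to $\varphi$. Hence
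$$
\mathcal I_F(a)\ge\sup_c\{2c'a-c'\Omega c\}\ge|a|^2/C. \tag{9}
$$
In particular, $\mathcal I_\perp>0$.

**Proof of Theorem 1.** Fix $t\ge0$ and put $\tau=\lambda/\sqrt K$. Draw $\Pi\sim\mathcal N(0,t\tau P)$ under the null and $\Pi\sim\mathcal N(0,\tau P)$ under the alternative. Both priors are supported on the column space of $Z$. In the notation of Lemma 1 below, the data have laws $Q_{S^0}$ and $Q_{S^*}$, where
$$
S^0=t\tau P\otimes a_0a_0',\qquad S^*=\tau P\otimes a_*a_*'.
$$
Every test in $\Psi_N$ has level $\alpha$ under $Q_{S^0}$.

Let $\Pi^\circ$ be the alternative draw rescaled to lie on $\mathcal S_N$. Then
$$
\mathbb E|\Pi-\Pi^\circ|^2=\tau\,\mathbb E\left(\sqrt{\chi^2_K}-\sqrt K\right)^2\le2\tau.
$$
Squared Hellinger distance is subadditive over products, and $\|\sqrt f(\cdot-x)-\sqrt f\|_{L^2}\le C|x|$. So replacing $\Pi$ by $\Pi^\circ$ changes the law of the data by $O(\sqrt\tau)$ in total variation. Therefore, uniformly in $\psi$,
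$$
\inf_{\Pi\in\mathcal S_N}\mathbb E_{\beta^*,\Pi,F}\psi\le\mathbb E_{S^*}\psi+o(1).
$$

Finally, $S^*-S^0=\tau P\otimes B_t$. By (10), $V(S^*-S^0)$ converges to $\lambda^2$ times the expression minimized in $\delta^2$, which is finite by Lemma 2. Apply Lemma 1 and minimize over $t$. $\Box$

**Lemma 1.** *Let $F$ be smooth. For a symmetric $2N\times2N$ matrix $S$ with $2\times2$ blocks $S_{ij}$, define*
$$
V(S)=\frac12\sum_i\sum_{j\ne i}\mathrm{tr}(JS_{ij}JS_{ji})+\frac14\sum_i\mathbb E\left[\{\mathrm{tr}(S_{ii}h)\}^2\right]. \tag{10}
$$
*For $S\succeq0$, let $Q_S$ be the law of $(\theta_i+\varepsilon_i)_{i\le N}$, where the stacked vector $\theta\sim\mathcal N(0,S)$ is independent of the errors. Write $\mathbb E_S$ for its expectation. Let $S^0$ and $S^*$ be positive semidefinite, with operator norms tending to zero and bounded Frobenius norms. If $\mathbb E_{S^0}\psi_N\le\alpha$, then*
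$$
\mathbb E_{S^*}\psi_N\le\Phi\left(\sqrt{V(S^*-S^0)}-z\right)+o(1).
$$

**Proof of Lemma 1.** We use Lemmas 2 and 3 below. Passing to subsequences, assume that $V(S^0)$, $V(S^*)$ and $V(S^*-S^0)$ converge. In Steps 1–4, $S$ is either matrix and $V=\lim V(S)$. The law of the errors alone is $Q_0$. We repeatedly use the Gaussian Poincaré inequality, $\mathrm{Var}\,H(\theta)\le\|S\|\,\mathbb E|\nabla H(\theta)|^2$.

*Step 1: replacing the model.* We have $\mathbb E\sum_i|\theta_i|^6\le C\|S\|\|S\|_F^2\to0$. The sum $\sum_i|\theta_i|^4$ has bounded mean and, by the Poincaré inequality, vanishing variance. So for some $\eta_N\to0$ and some constant $C_0$, the set
$$
\mathcal M=\Big\{\theta:\ \max_i|\theta_i|\le\eta_N,\ \sum_i|\theta_i|^4\le C_0\Big\}
$$
has probability tending to one. With $w_x$ from Lemma 2, put
$$
L=\mathbb E_\theta\Big[\mathbf 1_{\mathcal M}(\theta)\prod_i\{1+w_{\theta_i}(W_i)\}\Big].
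$$
By (13) and subadditivity of squared Hellinger distance,
$$
\sup_{0\le\psi\le1}\left|\mathbb E_S\psi-\mathbb E_0[L\psi]\right|\to0. \tag{11}
$$

*Step 2: the second moment.* Let $\vartheta$ be an independent copy of $\theta$. Then $\mathbb E_0L^2$ is the expectation of $\prod_i(1+\mathbb E_\varepsilon[w_{\theta_i}w_{\vartheta_i}])$ over the event $\theta,\vartheta\in\mathcal M$. By (14),
$$
\log(1+\mathbb E[w_xw_y])=x'Jy+x'c(y)+y'c(x)+k(x,y)+o(|x|^4+|y|^4),
$$
where
$$
c(y)=\tfrac12\mathbb E[s\,(y'hy)],\qquad k(x,y)=\tfrac14\mathbb E[(x'hx)(y'hy)]-\tfrac12(x'Jy)^2.
$$
Sum over $i$ at $(x,y)=(\theta_i,\vartheta_i)$. The remainders sum to $o(1)$ uniformly on $\mathcal M\times\mathcal M$. The other terms behave as follows.

- Let $\omega_j$ be the eigenvalues of $S^{1/2}(I\otimes J)S^{1/2}$. For fixed $b$,
$$
\mathbb E\exp\Big(b\sum_i\theta_i'J\vartheta_i\Big)=\prod_j(1-b^2\omega_j^2)^{-1/2}=\exp\Big\{\frac{b^2}2\sum_{i,j}\mathrm{tr}(JS_{ij}JS_{ji})+o(1)\Big\}.
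$$
- Given $\vartheta\in\mathcal M$, the sum $\sum_i\theta_i'c(\vartheta_i)$ is centered Gaussian with variance at most $C\|S\|\to0$. The same holds with $\theta$ and $\vartheta$ exchanged.
- The sum $\sum_ik(\theta_i,\vartheta_i)$ is bounded on $\mathcal M\times\mathcal M$. Its variance vanishes by the Poincaré inequality, and its mean is
$$
\tfrac14\sum_i\mathbb E[\{\mathrm{tr}(S_{ii}h)\}^2]-\tfrac12\sum_i\mathrm{tr}(JS_{ii}JS_{ii}).
$$

On $\mathcal M\times\mathcal M$, each of these sums has exponential moments of any fixed order that are bounded for large $N$. Hölder's inequality gives uniform integrability, and so $\mathbb E_0L^2\to e^V$.

*Step 3: a statistic and its shift.* Define
$$
U(S)=\frac12\sum_i\sum_{j\ne i}s(W_i)'S_{ij}s(W_j)+\frac12\sum_i\mathrm{tr}\{S_{ii}h(W_i)\}.
$$
Under $Q_0$ it has mean zero and variance $V(S)$.

Fix $\gamma\in(0,1)$. Choose $\tilde s$ and $\tilde h$ within $\gamma$ of $s$ and $h$ in $L^2(F)$, each equal to a $C_c^\infty$ function minus its mean. Let $\tilde U$ be the corresponding statistic. Then $\mathbb E_0(U-\tilde U)^2=O(\gamma^2)$ uniformly in $N$. By Lemma 3, $\tilde U$ is asymptotically centered normal under $Q_0$. We claim that
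$$
\tilde U(\theta+\varepsilon)=\tilde U(\varepsilon)+V+O(\gamma)+o_p(1), \tag{12}
$$
where the $O(\gamma)$ term is nonrandom.

For any entry $\varphi$ of $\tilde s$ or $\tilde h$, Taylor's formula and integration by parts give $\mathbb E\varphi(\varepsilon+x)=\mathbb E[\varphi q_x]+O(|x|^3)$, with $q_x$ as in Lemma 2. Put $\tilde J=\mathbb E[\tilde ss']$ and $m_i=\tilde J\theta_i$. Then
$$
\tilde s(\theta_i+\varepsilon_i)=\tilde s(\varepsilon_i)+m_i+r_i+\xi_i.
$$
Here $r_i$ is a function of $\theta_i$ with $|r_i|\le C|\theta_i|^2$. Given $\theta$, the $\xi_i$ are independent and centered, with $|\xi_i|\le C\min(1,|\theta_i|)$.

Let $A$ be $S$ with its diagonal blocks set to zero, and stack the vectors. We have $|r|=O_p(1)$, $|Ar|=o_p(1)$ and $\mathbb E|Am|^2\le C\|A\|_F^2\|S\|\to0$. Given $\theta$, the change in the quadratic form $\tilde s'A\tilde s$ has variance at most
$$
C\Big(\max_i|\theta_i|^2\|A\|_F^2+|A(m+r)|^2\Big)=o_p(1).
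$$
Its conditional mean is $(m+r)'A(m+r)=m'Am+o_p(1)$. In turn, $m'Am$ has mean $\sum_i\sum_{j\ne i}\mathrm{tr}(\tilde J'S_{ij}\tilde JS_{ji})$ and variance at most $C\|A\|_F^2\|S\|^2\to0$.

Given $\theta$, the change in $\sum_i\mathrm{tr}(S_{ii}\tilde h)$ has variance at most $C\sum_i\|S_{ii}\|^2|\theta_i|^2=o_p(1)$. Its conditional mean is
$$
\sum_i\mathbb E_\varepsilon[\mathrm{tr}(S_{ii}\tilde h)\,q_{\theta_i}]+O\Big(\sum_i\|S_{ii}\||\theta_i|^3\Big).
$$
The remainder has expected size $O(\sum_i\|S_{ii}\|^{5/2})=o(1)$. The first sum has mean $\frac12\sum_i\mathbb E[\mathrm{tr}(S_{ii}\tilde h)\,\mathrm{tr}(S_{ii}h)]$, and its variance vanishes by the Poincaré inequality. Comparing these means with (10) proves (12).

*Step 4: identifying $L$.* Let $e_M(x)=\min\{e^{x-V/2},M\}$. By (11),
$$
\mathbb E_0\{L-e_M(\tilde U)\}^2=\mathbb E_0L^2-2\,\mathbb E_Se_M(\tilde U)+\mathbb E_0e_M(\tilde U)^2+o(1).
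$$
Let $N\to\infty$, then $\gamma\to0$, then $M\to\infty$. By Steps 2 and 3, the right side tends to $e^V-2e^V+e^V=0$. Since $e_M$ is Lipschitz and $U(S)$ is tight, $L-e^{U(S)-V/2}\to0$ in $Q_0$-probability.

*Step 5: the power bound.* The statistic $U$ is linear in $S$. Lemma 3, the approximation by $\tilde U$ and the Cramér–Wold device show that $(U(S^0),U(S^*))$ converges under $Q_0$ to a centered normal vector $(U_0,U_*)$. Thus the two versions of $L$ converge jointly to
$$
\Lambda_0=e^{U_0-\mathrm{Var}(U_0)/2},\qquad \Lambda_*=e^{U_*-\mathrm{Var}(U_*)/2}.
$$
They are uniformly integrable by Step 2. So (11) implies, for every $b>0$,
$$
\limsup\mathbb E_{S^*}\psi_N\le b\alpha+\mathbb E(\Lambda_*-b\Lambda_0)_+.
$$
The variables $\Lambda_0$ and $\Lambda_*$ are densities of two Gaussian shifts at squared distance $\mathrm{Var}(U_*-U_0)=\lim V(S^*-S^0)$. Taking $b$ to be the Neyman–Pearson threshold gives the result. $\Box$

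**Lemma 2.** *Let $F$ be smooth. Then $\mathbb E|s|^4+\mathbb E\|h\|^2<\infty$, $\mathbb Es=0$ and $\mathbb Eh=0$. Put $q_x=x's+\frac12x'hx$ for $x\in\mathbb R^2$. For small $x$ there are functions $w_x$ with $|w_x|\le1/2$ and $\mathbb Ew_x=0$ such that, as $x,y\to0$,*
$$
\int\left\{\sqrt{f(\cdot-x)}-\sqrt{f\,(1+w_x)}\right\}^2=o(|x|^4), \tag{13}
$$
$$
\mathbb E[w_xw_y]=\mathbb E[q_xq_y]+o(|x|^4+|y|^4). \tag{14}
$$

**Proof of Lemma 2.** Let $r=\sqrt f$. Its first and second weak derivatives vanish almost everywhere on $\{r=0\}$. Elsewhere, $s=-2\nabla r/r$ and $h=2\nabla^2r/r+ss'/2$.

The fourth-moment bound is an inequality of the type studied by Lions and Villani (1995). For $\eta>0$, integration by parts along lines gives
$$
\int\frac{(\partial_jr)^4}{(r+\eta)^2}=3\int\frac{(\partial_jr)^2\,\partial_j^2r}{r+\eta}.
$$
The left side is finite by Sobolev embedding. By the Cauchy–Schwarz inequality it is at most $9\int(\partial_j^2r)^2$. Letting $\eta\to0$ gives $\mathbb E|s|^4<\infty$, and hence $\mathbb E\|h\|^2<\infty$. The means vanish because $f$ and its first two derivatives are integrable.

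Put $G=|s|+\|h\|^{1/2}$, so that $\mathbb EG^4<\infty$. Let $w_x$ be $q_x\mathbf 1\{|x|G\le1/4\}$ minus its mean. On this event $|q_x|\le9/32$. Off it, $|q_x|\le5|x|^2G^2\le80|x|^4G^4$. Since $\mathbb Eq_x=0$, the subtracted mean is $o(|x|^4)$, and so $|w_x|\le1/2$ for small $x$.

Taylor's formula in $L^2$ gives
$$
r(\cdot-x)=r\left\{1+\tfrac12q_x-\tfrac18(x's)^2\right\}+o(|x|^2).
$$
The expression in braces differs from $\sqrt{1+w_x}$ by at most $C|x|^2G^2\min(1,|x|G)+o(|x|^4)$. Dominated convergence yields (13).

Finally, let $b=\max(|x|,|y|)$. Then
$$
\left|\mathbb E[w_xw_y]-\mathbb E[q_xq_y]\right|\le25b^4\,\mathbb E[G^4\mathbf 1\{bG>1/4\}]+o(b^8),
$$
which yields (14). $\Box$

The next lemma is a simple form of the invariance principle of Rotar' (1979).

**Lemma 3.** *Let $(x_i,y_i)\in\mathbb R^2\times\mathbb R$ be independent across $i$ and centered, with $|x_i|\le M$ and $|y_i|\le Mc_i$, where $M\ge1$. Let $A$ be symmetric with zero $2\times2$ diagonal blocks, and let $R=x'Ax+\sum_iy_i$. Then for all real $b$ and an absolute constant $C$,*
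$$
\left|\mathbb Ee^{\mathrm ibR}-e^{-b^2\mathrm{Var}(R)/2}\right|\le C|b|^3M^6\Big(\|A\|+\max_ic_i\Big)\Big(\|A\|_F^2+\sum_ic_i^2\Big).
$$

**Proof of Lemma 3.** Replace the vectors $(x_i,y_i)$, one at a time, by centered Gaussian vectors with the same covariance. The variable $R$ is affine in each of them. A third-order Taylor expansion and Rosenthal's inequality bound the error of the $i$th replacement by
$$
C|b|^3M^6\Big\{\Big(\sum_j\|A_{ij}\|_F^2\Big)^{3/2}+c_i^3\Big\}.
$$
Since $\sum_j\|A_{ij}\|_F^2\le2\|A\|^2$, these errors sum to at most the stated bound.

In the Gaussian case, $R=\sum_j\{\omega_j(\xi_j^2-1)+\gamma_j\xi_j\}$ for independent standard normal $\xi_j$, with $\max_j|\omega_j|\le M^2\|A\|$. The logarithm of its characteristic function differs from $-b^2\mathrm{Var}(R)/2$ by at most $C|b|^3\max_j|\omega_j|\,\mathrm{Var}(R)$. Both have nonpositive real part, and $\mathrm{Var}(R)\le CM^4(\|A\|_F^2+\sum_ic_i^2)$. $\Box$

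**Proof of Theorem 2.** Part (b) follows from Theorem 4, applied along sequences of first stages that approach the infimum. For (a), we may assume $d_F<\infty$.

Let $F_\sigma$ be the law of $\varepsilon+\sigma\xi$, where $\xi\sim\mathcal N(0,I_2)$ is independent of $\varepsilon$. Its functions $s$ and $h$ are the conditional expectations of $\xi/\sigma$ and $(\xi\xi'-I_2)/\sigma^2$ given $\varepsilon+\sigma\xi$. They have all moments, so $F_\sigma$ is smooth. Conditioning on $\xi$ in (3) gives $\mathcal I_{F_\sigma}\le\mathcal I_F$. Hence $d_{F_\sigma}\le d_F$.

Fix $\sigma>0$. Let $t$ be the minimizer in (5) for $F_\sigma$, and let $\tau=\lambda/\sqrt K$. Use the priors from the proof of Theorem 1, with error distribution $F_\sigma*\mathcal N(0,\rho\tau a_*a_*')$ under the null and $F_\sigma*\mathcal N(0,t\rho\tau a_0a_0')$ under the alternative. Relative to $F_\sigma$, the mixtures are $Q_{S^0}$ and $Q_{S^*}$ with
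$$
S^0=\tau(tP\otimes a_0a_0'+\rho I\otimes a_*a_*'),\qquad S^*=\tau(P\otimes a_*a_*'+t\rho I\otimes a_0a_0').
$$
Assumption 1 gives $\rho^2N=O(K)$, $\sum_i(P_{ii}-\rho)^2=o(K)$ and $K_0/K\to1-\rho$. So Lemma 1 applies. Since $S^*-S^0=\tau(P-\rho I)\otimes B_t$,
$$
V(S^*-S^0)\to\lambda^2(1-\rho)d_{F_\sigma}^2.
$$

Rescale the alternative prior to $\mathcal S_N$ as before. The extra convolution cannot increase the resulting total variation error. If $\rho>0$, also condition both priors on $\mathcal D_N$. This event has probability tending to one, because $\max_i|\Pi_i|=O_p(K^{-1/4}\sqrt{\log N})$ and $N=O(K)$.

Let $p_N(\sigma)$ be the largest power of a level-$\alpha$ test between the resulting mixtures. We have shown that $\limsup_Np_N(\sigma)\le p(F,\lambda)$ for every $\sigma$. Choose $\sigma_N\to0$ so slowly that $\limsup_Np_N(\sigma_N)\le p(F,\lambda)$ and $t\tau\to0$. Then both error distributions converge to $F$. Let $F_N$ be the one under the alternative.

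A test with level $\alpha$ near $F$ rejects with probability at most $\alpha+o(1)$ under the null mixture. Multiplying it by a factor $1-o(1)$ makes this probability at most $\alpha$. Its average power, and therefore its minimal power, is at most $p_N(\sigma_N)+o(1)$. $\Box$

**Proof of Theorem 3.** Let $\varepsilon\sim F_N$ and define
$$
D=\mathbb E\nabla g(\varepsilon),\qquad \Sigma=\mathrm{Var}\,g(\varepsilon)+\ell^{-1}I,\qquad J_N=D'\Sigma^{-1}D.
$$
Call a sequence *moderate* if it is $O_p(\ell^q)$ for some $q$, and *small* if it is $O_p(\kappa^c)$ for some $c>0$. A moderate sequence times a small one is small. Every negative power of $K$ is small.

Put $\theta_i=a_\beta\Pi_i$. By Taylor's formula,
$$
\mathbb Eg(W_i)=\mathbb Eg(\varepsilon)+D\theta_i+r_i,\qquad |r_i|\le C\sqrt\ell\,\min(|\Pi_i|,\Pi_i^2). \tag{15}
$$

*Step 1: the pilot estimates.* If $\varphi$ is an entry of $g$, $\nabla g$ or $gg'$, or the constant one, then
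$$
\mathbb E\{\hat{\mathbb E}\varphi(W)-\mathbb E\varphi(\varepsilon)\}^2\le C\left(\frac1{N\kappa}+\frac{\Pi'\Pi}N\right).
$$
This is small because $N\ge K$. So $\hat D-D$ and $\hat\Sigma-\Sigma$ are small. Since $\|D\|\le C\sqrt\ell$ and both $\Sigma^{-1}$ and $\hat\Sigma^{-1}$ have norm at most $\ell$, the matrix $\hat J$ is moderate and $\hat J-J_N$ is small. By Lemma 4 below, $\hat J^{-1}=O_p(1)$.

Next,
$$
\hat c-\mathbb Eg(\varepsilon)=\left\{\hat{\mathbb E}[g(W)-DW]-\mathbb Eg(\varepsilon)\right\}+(D-\hat D)\hat{\mathbb E}W.
$$
By (15), the term in braces has mean $O(\sqrt\ell\,\Pi'\Pi/N)$. Its total variance is $O(\ell/(N\kappa))$. Also $|\hat{\mathbb E}W|^2=O_p(\Pi'\Pi/N+1/(N\kappa))$. It follows that
$$
N\,|\hat c-\mathbb Eg(\varepsilon)|^2/\sqrt K\quad\text{is small}. \tag{16}
$$

*Step 2: the flags.* We show that
$$
\mathbb E\sum_{i\text{ regular}}\min(\Pi_i^2,\Pi_i^4)\le C\kappa^2\,\Pi'\Pi,\qquad \mathbb E\sum_{i\text{ not regular}}P_{ii}\le C\kappa K. \tag{17}
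$$
Observations with $|\Pi_i|\le4\kappa$ contribute at most $16\kappa^2\Pi'\Pi$ to the first sum. The pilot contributes $\kappa K$ to the second. This proves (17) when $\rho>0$.

Let $\rho=0$, so that $P_{ii}\le\kappa^8$. Since $P\Pi=\Pi$,
$$
\mathbb E\hat\Pi_i=(1-P_{ii})\Pi_i,\qquad \mathrm{Var}\,\hat\Pi_i\le V_i:=\kappa^{-1}\Big(\sum_jP_{ij}^2\Pi_j^2+CP_{ii}\Big).
$$
For large $N$, if $|\Pi_i|>4\kappa$ and $|\hat\Pi_i|\le\kappa$, then $\hat\Pi_i$ is at least $|\Pi_i|/4$ from its mean. Chebyshev's inequality gives $\Pi_i^2\,\mathbb P(|\hat\Pi_i|\le\kappa)\le16V_i$ for these $i$. There are at most $\Pi'\Pi/\kappa^2$ of them, and $\sum_iP_{ij}^2=P_{jj}\le\kappa^8$. So their $V_i$ sum to at most $C\kappa^5\Pi'\Pi$, which proves the first bound.

The second bound follows from Markov's inequality:
$$
\sum_iP_{ii}\,\mathbb P(|\hat\Pi_i|>\kappa)\le\kappa^6\sum_i(\Pi_i^2+V_i)\le C\kappa^5K.
$$

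*Step 3: conditional moments.* Condition on the pilot assignment and the pilot data. The flags are then fixed and the $\hat s_i$ are independent. Let $m_i$ be their means, and put $x_i=\hat s_i-m_i$.

For flagged $i$, $m_i=\hat J\theta_i$. For pilot $i$, $m_i=0$, and $\mathbb E\sum_{\text{pilot}}\Pi_i^2=\kappa\Pi'\Pi$. For regular $i$, (15) gives
$$
m_i-\hat J\theta_i=\hat D'\hat\Sigma^{-1}\left\{(D-\hat D)\theta_i+\mathbb Eg(\varepsilon)-\hat c+r_i\right\}.
$$
By Step 1, (16) and (17),
$$
K^{-1/2}\sum_i|m_i-\hat J\theta_i|^2\quad\text{is small}. \tag{18}
$$

The covariance matrices of the $x_i$ have a common moderate bound. For regular $i$, so does $|x_i|$, and
$$
\mathrm{Var}\,x_i=\hat D'\hat\Sigma^{-1}\{\mathrm{Var}\,g(W_i)+\ell^{-1}I\}\hat\Sigma^{-1}\hat D.
$$
Uniformly over regular $i$, this differs from $\hat J$ by at most a small term plus a moderate multiple of $|\Pi_i|$.

*Step 4: the limit.* Normalize $B$ so that $\mathrm{tr}(B\hat JB\hat J)=1$. Then $B=O_p(1)$. Let $A$ have blocks $P_{ij}B/\sqrt{2K_0}$ for $i\ne j$ and zero diagonal blocks. We have $\|A\|=O_p(K^{-1/2})$, $\|A\|_F=O_p(1)$ and
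$$
T(B)=m'Am+2m'Ax+x'Ax.
$$
By (18), $m'Am$ equals the drift in the theorem up to a small term. The conditional variance of $m'Ax$ is at most a moderate multiple of $\|A\|^2|m|^2$, which is small.

In $x'Ax$, the terms with a flagged index have conditional variance at most a moderate multiple of $K^{-1}\sum_{\text{flagged}}P_{ii}$. This is small by (17). The remaining terms have conditional variance
$$
K_0^{-1}\sum_{i\ne j\text{ regular}}P_{ij}^2\,\mathrm{tr}\{B\,\mathrm{Var}(x_i)\,B\,\mathrm{Var}(x_j)\}=1+o_p(1).
$$
Here we used Step 3, (17), and $\sum_iP_{ii}|\Pi_i|\le\sqrt{K\,\Pi'\Pi}\le\ell K^{3/4}$. Apply Lemma 3 conditionally to these terms, with $y_i=0$ and moderate $M$. Its error bound is small, which completes the proof. $\Box$

**Lemma 4.** *If $F_N\to F$, then the smallest eigenvalue of $J_N$ is eventually bounded away from zero, and*
$$
\liminf a_*'J_Na_*\ge\mathcal I_*,\qquad \liminf\min_t\,(a_*-ta_0)'J_N(a_*-ta_0)\ge\mathcal I_\perp.
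$$

**Proof of Lemma 4.** For every $c\in\mathbb R^\ell$,
$$
a'J_Na\ge2c'Da-\mathrm{Var}_{F_N}(c'g)-\ell^{-1}|c|^2.
$$
Let $a_N\to a$. Fix $c$ with finitely many nonzero entries and pass to the limit by weak convergence. Then take the supremum over $c$. Since the span of the $g_j$ is dense,
$$
\liminf a_N'J_Na_N\ge\mathcal I_F(a).
$$
This gives the second claim. The first follows from (9) and compactness of the unit circle.

For the third, consider the minimizers $t_N$ along a subsequence. If $|t_N|\to\infty$, the minimum diverges by the first claim. If $t_N$ converges, apply the last display. $\Box$

**Proof of Theorem 4.** Assumption 1 gives $\mu^2=(1-\rho+o(1))\Pi'\Pi$ and $K_0/K\to1-\rho$. For fixed $c\in\mathbb R^2$,
$$
\sum_i\sum_{j\ne i}P_{ij}(c'W_i)(c'W_j)=(c'a_\beta)^2\mu^2+O_p\Big(\sqrt{K+(c'a_\beta)^2\Pi'\Pi}\Big), \tag{19}
$$
as a calculation of the mean and variance shows. We argue along subsequences of first stages.

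Under the null, $b_0'a_0=0$, so the second rule rejects with probability tending to zero. If $\Pi'\Pi>\ell^2\sqrt K$, then by (19) the first rule is used with probability tending to zero. Otherwise Theorem 3 applies with zero drift. This proves the claim about level.

Under $\beta^*$, suppose first that $\Pi'\Pi\le\ell^2\sqrt K$. Let $\hat{\mathcal I}_\perp$ and $\hat d$ be computed from the quadratic form $a'\hat Ja$. Direct calculation and (5) give
$$
a_*'\hat JB_{\rm opt}\hat Ja_*=\mathrm{tr}(B_{\rm opt}\hat JB_{\rm opt}\hat J)=2\hat d^2.
$$
So the drift of $T(B_{\rm opt})$ is $\mu^2\hat d/\sqrt{K_0}$.

The line $\{a_*-ta_0:t\in\mathbb R\}$ is the set $\{a:b_0'a=\beta^*-\beta_0\}$. Hence $\hat{\mathcal I}_\perp=(\beta^*-\beta_0)^2/b_0'\hat J^{-1}b_0$, and the drift of $T(B_{\rm AR})$ is $\mu^2\hat{\mathcal I}_\perp/\sqrt{2K_0}$.

Since $\hat J\succeq(1-o_p(1))J_N$, Lemma 4 and the monotonicity of (4) give the stated bounds for the first rule.

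If $\Pi'\Pi\le\ell^{3/4}\sqrt K$, the first rule is used with probability tending to one. If $\Pi'\Pi>\ell^{3/4}\sqrt K$, then by (19) the rejection condition of the second rule holds with probability tending to one. Finally, if $\Pi'\Pi>\ell^2\sqrt K$, the second rule is used with probability tending to one. The bounds hold in each case. $\Box$

**Proof of Corollary 1.** (i) The upper bound is Theorem 1 together with (5). For the lower bound, use Theorem 2(b) with $F_N=F$, and multiply the test by a factor $1-o(1)$ to place it in $\Psi_N$.

(ii) This is immediate from the definition of $d_F$.

(iii) By (9), $\mathcal I_F(a)\ge a'\Omega^{-1}a$, which gives the inequality. If $\mathcal I_F(a)=a'\Omega^{-1}a$, then a linear function maximizes (3). The first-order condition is
$$
\mathbb E[a'\nabla\varphi(\varepsilon)]=\mathbb E[\varphi(\varepsilon)\,a'\Omega^{-1}\varepsilon]\quad\text{for all }\varphi\in C_c^\infty. \tag{20}
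$$

Suppose $d_F=d_{\mathcal N(0,\Omega)}$. By strict monotonicity, $\mathcal I_*$ and $\mathcal I_\perp$ both take their Gaussian values. The function $\mathcal I_F$ is lower semicontinuous and coercive, so the infimum defining $\mathcal I_\perp$ is attained. It must be attained at the Gaussian minimizer $\bar t=a_*'\Omega^{-1}a_0/a_0'\Omega^{-1}a_0$.

If $\bar t\ne0$, then (20) holds for the linearly independent vectors $a_*$ and $a_*-\bar ta_0$. It then says that the measure $e^{x'\Omega^{-1}x/2}F(dx)$ has zero distributional gradient. Thus $F=\mathcal N(0,\Omega)$. $\Box$

**Proof of Theorem 5.** (a) The information is finite because $\gamma>1$. Reject when $|b_0'W_i|>1$ for some $i$. This test has size zero.

Under $\beta^*$, the variable $b_0'W_i$ is shifted by $(\beta^*-\beta_0)\Pi_i$. If some shift is at least two in absolute value, the test rejects almost surely. Otherwise observation $i$ causes rejection with probability at least $|\Pi_i|^{\gamma+1}/C$, independently across $i$. By Jensen's inequality,
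$$
\sum_i|\Pi_i|^{\gamma+1}\ge N\left(\lambda\sqrt K/N\right)^{(\gamma+1)/2}\to\infty.
$$
So the power tends to one uniformly on $\mathcal S_N$.

(b) If $\mathcal I_F(a_*)$ were finite, the Riesz representation theorem would make the distributional derivative of $f$ along $a_*$ an integrable function. The jump across the unit circle rules this out.

Choose $n=\lfloor\lambda\sqrt K/m\rfloor$ groups uniformly at random. Set $\Pi_i=c_N$ in those groups and $\Pi_i=0$ elsewhere, where $c_N\to1$ is chosen so that $\Pi\in\mathcal S_N$. The density $f$ lies within a factor of two of the standard normal density. So for large $N$,
$$
\int f(\cdot-c_Na_*)^2/f\le\chi:=8e^{2|a_*|^2}.
$$
Let $L$ be the likelihood ratio of this mixture to the null point $\Pi=0$. Let $H$ be the number of groups shared by two independent draws. Then
$$
\mathbb E_0L^2\le\mathbb E\chi^{mH}\le\sum_{j\ge0}\chi^{mj}\,\mathbb E\binom Hj\le\sum_{j\ge0}\chi^{mj}\binom nj\Big(\frac nK\Big)^j\le\exp(\chi^m\lambda^2).
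$$
By the Cauchy–Schwarz inequality, every test in $\Psi_N$ has average power at most $\{\alpha\exp(\chi^m\lambda^2)\}^{1/2}$. This is below one for small $\lambda$. $\Box$
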